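# A Forward/Reverse Auction Algorithm Without a Switching Rule for Asymmetric Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward/reverse auction algorithm of Bertsekas and Castañon relies on a rule that limits when persons may bid and when objects may bid. Without the rule it can cycle. We modify the iterations so that, for feasible problems, the rule can be dropped. Reverse bids use small increments, and a person won by a reverse bid remembers the object it left, to which it may return when outbid. If returns are made at once, every order of bidding terminates with ε-complementary slackness. For $m$ persons and integer benefits bounded by $C$, a scaled version finds an optimal assignment in $O(m^3\log(2mC))$ iterations. If returns too may be delayed arbitrarily, every order still terminates, provided that forward increments are minimal, the benefits are nondegenerate (which a small explicit perturbation ensures), and ε is small enough. In this second case we do not obtain a polynomial bound.

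**Keywords:** Assignment, auction algorithm, reverse auction, asynchronous algorithms, termination.

## 1. Introduction

In the asymmetric assignment problem, each of $m$ persons must receive a different one of $n>m$ objects, and the total benefit is to be as large as possible. The auction algorithm ([2], [3]) lets unassigned persons bid up the prices of objects. It works for every order of the bidders, essentially because prices move in one direction. Reverse auction [6], in which unassigned objects cut their prices to attract persons, has the same property.

Bertsekas and Castañon [5] combined the two for asymmetric problems and found that frequent switching can be much faster in practice. Their main result ([5], Proposition 5) is that, for a feasible problem, the combination terminates with ε-complementary slackness. It assumes a switching rule: forward bidding continues until one more person is assigned, and reverse bidding continues until one more object is assigned or no object is eligible to bid. No bound on the number of iterations is given. The rule requires all bidders on one side to wait for an event that may occur anywhere in the graph. It cannot simply be omitted, since each side can undo the price changes of the other (see [3], Section 7.2, and Example 1 below).

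The same obstacle appears in work on two-sided market dynamics. The closest results that we know are those of Assadi, Khanna, Li, and Vohra [1], for benefits that are the difference of a buyer's value and a seller's cost. Their auction terminates under every order when the bipartite graph is complete. On other graphs they show that it can cycle, and they restore convergence by selecting bidders at random. Leshno and Pradelski [12] study general assignment games, again with random dynamics. For trading networks, Finster, Goldberg, Lock, and Tullii [10] exhibit cycles, and prove termination under every order when valuations are additive in sales or in purchases. The assignment problem does not have this additivity.

In this paper we give deterministic iterations that need no switching rule, for any feasible problem with real benefits. Each iteration involves one node and its neighbors, and the only new data is one pointer per person. The pointer records the object that the person left when it was last won by a reverse bid. If the person is outbid and that object is still nearly its best, the person returns to it without changing any price. We prove two results.

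First, suppose that returns are made at once. Then an adversary who sees the whole state may choose every bidder, from either side, and the algorithm terminates within an explicit number of iterations (Proposition 6). Each return takes constant time and uses up a pointer left by an earlier bid. With scaling and integer benefits, the bound is $O(m^3)$ iterations per phase (Proposition 7).

Second, suppose that the adversary also schedules the returns, so that no restriction on the order remains. With minimal forward increments, the algorithm still terminates for nondegenerate benefits and small enough ε (Proposition 8). By perturbing the benefits, we obtain the conclusion of [5] for every feasible problem and every order (Proposition 9). Here we prove only finite termination. To our knowledge, neither guarantee was previously available for a two-sided auction on general graphs.

The improvement is in the orders of bidding that are allowed. We do not claim a faster sequential method, and algorithms that control their own order of computation have better time bounds ([8], [13]). Several ingredients are borrowed. Small increments go back to early ascending auctions such as [9], and our price estimates adapt the usual analysis of ε-scaling [7]. The pointers resemble the search trees of the Hungarian method and of cooperative auctions [4], although no search is performed here. Memory of the most recent partner was used for random stable matching dynamics by Hoefer and Wagner [11]. The new steps are a reordering argument, which separates interleaved bids until a forward iteration meets a chain of pointers, and a bound on how often such meetings can be fruitless.

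Section 2 sets up the problem and the optimality conditions. Section 3 describes and analyzes the algorithm. Section 4 shows that the cubic bound is attained by a variant covered by the same analysis.

## 2. Asymmetric assignment problems

Person $i$ may be assigned to the objects of a set $A(i)$, with benefits $a_{ij}$. Write $B(j)=\{i\mid j\in A(i)\}$, and assume that all these sets are nonempty. The pairs $(i,j)$ with $j\in A(i)$ are the *arcs*, and $E$ is their number. An *assignment* $S$ is a set of arcs with no common endpoints, and $a(S)$ is its total benefit. It is *feasible* if $|S|=m$. Throughout the paper we assume that a feasible assignment exists, and we denote the optimal value by $a^*$.

Following [5] and [6], an assignment $S$, profits $\pi_i$, and prices $p_j$ satisfy *ε-complementary slackness* (ε-CS) if

$$\pi_i+p_j\ge a_{ij}-\epsilon\quad\text{for every arc }(i,j),\tag{1a}$$

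$$\pi_i+p_j=a_{ij}\quad\text{for }(i,j)\in S,\tag{1b}$$

$$p_j\le p_k\quad\text{for $j$ unassigned and $k$ assigned.}\tag{1c}$$

A feasible assignment satisfying ε-CS is within $m\epsilon$ of optimal ([5], Proposition 1). It is therefore optimal if the benefits are integer and $\epsilon<1/m$.

The algorithm of [5] enforces (1c) through a threshold $\lambda$ on the prices. When the threshold does not interfere, its forward iteration gives the bidder its best object, at a price that makes this object worse by ε than the second best. Its reverse iteration is the mirror image. Strict alternation of these iterations can fail.

*Example 1.* Let $m=3$, $n=4$, $\epsilon=1$, and $\lambda=0$. All arcs are present, with $a_{ij}=0$ for $j\le3$ and $a_{i4}=-5$. Object 4 is unassigned at price 0 and plays no further part. Two of the other objects are assigned at prices 0 and 1, and their holders have profits 0 and $-1$. The remaining object has price 2, and the remaining person has profit 0.

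A forward iteration raises the assigned price 0 to 2, gives the bidder profit $-2$, and displaces a person with profit 0. In the following reverse iteration, the unassigned object of price 2 cuts its price to 0 and wins the person with profit $-2$, whose profit becomes 0. The displaced object has price 2. Up to relabeling, this is the initial state, so the process repeats forever.

We will use a form of (1) in which the threshold is zero and the error is placed on the assigned arcs. The *slack* of an arc is

$$s_{ij}=\pi_i+p_j-a_{ij}.$$

**DEFINITION 1.** *A state $(S,\pi,p)$ is admissible if all prices and slacks are nonnegative and $s_{ij}\le\epsilon$ for $(i,j)\in S$. A node is active if it is an unassigned person, or an unassigned object with positive price.*

The empty assignment is admissible with any $p\ge0$ and large enough $\pi$. Any starting point allowed in [5] becomes admissible when $p_j$ is replaced by $\max\{p_j-\lambda,0\}$ and $\pi_i$ by $\pi_i+\lambda+\epsilon$. We measure progress by the dual cost

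$$D=\sum_i\pi_i+\sum_jp_j,$$

and call $D-a^*$ the *gap*.

**PROPOSITION 1.** *Every admissible state has $D\ge a^*$. If no node is active, then $S$ is feasible, $D\le a(S)+m\epsilon$, and $S$ satisfies ε-CS with $p$ and the profits $\pi'_i=a_{ij}-p_j$, $(i,j)\in S$.*

*Proof.* Sum $\pi_i+p_j\ge a_{ij}$ over an optimal assignment and use $p\ge0$ to obtain $D\ge a^*$. If no node is active, every person is assigned and every unassigned object has price zero. This gives (1c) and $D=a(S)+\sum_{(i,j)\in S}s_{ij}\le a(S)+m\epsilon$. Condition (1b) holds by definition, and (1a) follows from $\pi'_i\ge\pi_i-\epsilon$. **Q.E.D.**

## 3. A forward/reverse auction algorithm with returns

The algorithm starts from an admissible state and stops when no node is active. Each person $i$ may hold a *mark* $\mu(i)\in A(i)$. Initially there are no marks. We say that $i$ *can return to* $k$ if $\mu(i)=k$ and $s_{ik}\le\epsilon$.

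### 3.1. Forward and reverse iterations

**Forward iteration:**

Select an unassigned person $i$ and determine a *target* object $j$ as follows.

(1) *Return.* If $i$ can return, let $j=\mu(i)$. Prices and profits do not change.

(2) *Bid.* Otherwise, let $j$ attain the first maximum in

$$v_i=\max_{k\in A(i)}\{a_{ik}-p_k\},\qquad w_i=\max_{k\in A(i),\,k\ne j}\{a_{ik}-p_k\},$$

where $w_i=-\infty$ if $A(i)=\{j\}$. Choose any finite $u$ with $w_i\le u\le v_i$, and set

$$\pi_i:=u,\qquad p_j:=a_{ij}-u+\epsilon/2.\tag{2}$$

In both cases, erase the mark of $i$ and assign $i$ to $j$. The previous holder of $j$, if any, becomes unassigned and keeps its mark.

**Reverse iteration:**

Select an active object $j$, and let $i$ attain the maximum in

$$\beta_j=\max_{h\in B(j)}\{a_{hj}-\pi_h\}.$$

Set $p_j:=\max\{\beta_j,0\}$. There are three cases.

(1) If $\beta_j\le0$, do nothing more.

(2) If $\beta_j>0$ and $i$ is unassigned, add $(i,j)$ to $S$ and erase the mark of $i$.

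(3) If $\beta_j>0$ and $i$ is assigned to $k$, replace $(i,k)$ by $(i,j)$ in $S$ and set

$$\pi_i:=a_{ik}-p_k+\epsilon,\qquad\mu(i):=k.\tag{3}$$

Ties are broken arbitrarily. The choice $u=w_i$ gives the price increase of [5], with parameter $\epsilon/2$. We call a bid with $u=v_i$ *minimal*. The purpose of (3) is to leave the abandoned arc $(i,k)$ with slack exactly ε, so that $i$ can return to $k$.

**PROPOSITION 2.** *Each iteration preserves admissibility, increases $D$ by at most ε, and does not increase the number of active nodes. Furthermore:*

(a) *A forward iteration raises no profit and lowers no price, and assigned objects stay assigned. A bid raises the price of its target by at least $\epsilon/2$.*

(b) *A reverse iteration lowers no profit and raises no price, and assigned persons stay assigned. In case (3), $\pi_i$ rises by $\theta=\epsilon-s_{ik}\in[0,\epsilon]$, and the new slack of $(i,j)$ is $\theta$.*

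*Proof.* A return changes no slack and uses an arc of slack at most ε.

In a bid, nonnegativity of the slacks gives $u\le v_i\le\pi_i$. The price $p_j$ rises by $v_i-u+\epsilon/2$, and $(i,j)$ gets slack $\epsilon/2$. The other arcs of $i$ keep nonnegative slack because $u\ge w_i$. The change in $D$ is $v_i-\pi_i+\epsilon/2\le\epsilon/2$.

In a reverse iteration, $\beta_j\le p_j$. Setting $p_j$ to $\max\{\beta_j,0\}$ keeps all slacks nonnegative and, if $\beta_j>0$, makes $s_{ij}=0$. The update (3) then raises $\pi_i$ by $\theta$.

In all cases the other arcs that remain in $S$ keep their slacks. The selected node ceases to be active, and at most one displaced node becomes active. **Q.E.D.**

Call an iteration *productive* if it reduces the number of active nodes. A forward iteration is productive exactly when its target is unassigned. A reverse iteration is unproductive exactly when it falls under case (3) with $p_k>0$.

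### 3.2. Trails and quiet sequences

The results of this subsection hold for every order of the iterations. A *trail* of an object $k_0$ is a sequence

$$k_0,\ i_0,\ k_1,\ i_1,\ \dots,\ i_{r-1},\ k_r,\qquad r\ge0,$$

in which $i_t$ is assigned to $k_t$ and can return to $k_{t+1}$, and $k_r$ is unassigned. Each term determines the next. Hence an object has at most one trail, and the terms of a trail are distinct. An object with a trail is *linked*. All unassigned objects are linked, and so are all objects on a trail.

**PROPOSITION 3.**

(a) *After an unproductive reverse iteration in which $j$ displaces $k$, both $j$ and $k$ are linked, and so is every object that was linked before.*

(b) *A forward iteration preserves every trail that avoids its target.*

(c) *If the target of a forward iteration has the trail $k_0,i_0,k_1,\dots,k_r$ with $r\ge1$, then afterwards the displaced person $i_0$ can return to $k_1$, and $k_1$ has the trail $k_1,\dots,k_r$.*

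*Proof.* (a) Let $i$ be the person won by $j$. Afterwards $j,i,k$ is a trail, by (3). Only person $i$ has its object, profit, or mark changed, and lowering $p_j$ increases no slack. An old trail that contains $k$ therefore becomes a trail when it is cut off at $k$. An old trail that avoids $k$ also avoids $i$. It remains a trail, after $i,k$ is appended if it ended at $j$.

(b) The iteration changes only the holder and price of the target, and the profit and mark of a previously unassigned person. A trail that avoids the target involves none of these.

(c) The trail of $k_1$ avoids $k_0$, so (b) applies. The mark of $i_0$ and the slack of $(i_0,k_1)$ are unchanged. **Q.E.D.**

A *contact* is a forward iteration whose target is linked. An iteration is *quiet* if it is neither productive nor a contact. The next proposition shows that the two sides cannot interfere with each other while the iterations are quiet.

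**PROPOSITION 4.** *A finite sequence of consecutive quiet iterations can be rearranged so that all forward iterations precede all reverse iterations. Each iteration remains legal and quiet, and changes the same variables from the same old values to the same new values.*

*Proof.* It suffices to exchange a reverse iteration, in which $j$ wins $i$ from $k$, with an immediately following forward iteration, by a person $h$ with target $l$. By Proposition 3(a), $j$ and $k$ are linked when $h$ moves, so $l\notin\{j,k\}$. Thus $h$ and the holder of $l$ both differ from $i$, and the two iterations change disjoint sets of variables.

Perform the forward iteration first. Among the prices, only $p_j$ is different, and it is no lower than in the original order. A return by $h$ therefore remains legal. If $h$ made a bid, then $h$ still cannot return, $l$ is still a best object, $v_h$ is the same, and $w_h$ is no larger. So the same $u$ is allowed. Also $l$ is not linked, since otherwise it would have remained linked in the original order, by Proposition 3(a).

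Now perform the reverse iteration. Among the profits, only $\pi_h$ is different. The state after both iterations in the original order is admissible and has $p_j=\beta_j$. Hence, if $h\in B(j)$, the new profit of $h$ satisfies $a_{hj}-\pi_h\le\beta_j$. So $i$ is still a best person for $j$, and the reverse iteration is unchanged. **Q.E.D.**

**PROPOSITION 5.** *Suppose that a finite sequence of consecutive quiet iterations reduces $D$ by $\Delta$, which may be negative. Let $X=\Delta+3m\epsilon$. Then $X\ge0$, and:*

(a) *The sequence has at most $4m\Delta/\epsilon+16m^2$ iterations.*

(b) *If all forward bids are minimal, the total variation of each price and each profit is at most $2X+\epsilon$.*

(c) *If all prices and profits remain multiples of $\epsilon/2$, each of them changes at most $4X/\epsilon+2$ times.*

*In particular, there is no infinite sequence of consecutive quiet iterations.*

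*Proof.* By Proposition 4 we may assume that the sequence consists of a forward part followed by a reverse part.

Consider two admissible states, indicated by superscripts 0 and 1. Every arc of $S^1$ has $s^1_{ij}-s^0_{ij}\le\epsilon$. Therefore

$$D^1-D^0\le m\epsilon+\sum_{i\text{ unassigned in }S^1}(\pi^1_i-\pi^0_i)+\sum_{j\text{ unassigned in }S^1}(p^1_j-p^0_j).\tag{4}$$

If state 1 is reached from state 0 by forward iterations, every term of the first sum is nonpositive and the second sum vanishes. For reverse iterations the roles of the sums are exchanged. So each part increases $D$ by at most $m\epsilon$. It follows that each part reduces $D$ by at most $\Delta+m\epsilon$, and that $X\ge m\epsilon$.

Let superscript 0 now denote the start of the forward part, and consider a bid by $i$ for $j$ in that part. Split the bid into two steps, the first of which only lowers $\pi_i$ to $v_i$. The intermediate state is admissible and $i$ is unassigned in it. By (4), its dual cost is at most $D^0+m\epsilon-(\pi^0_i-v_i)$. By (4) again, the rest of the forward part increases the dual cost by at most $m\epsilon$. Hence $\pi^0_i-v_i\le X$. For the values $\pi_i$ and $p_j$ just before the bid, we obtain

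$$\pi^0_i-\pi_i\le\pi^0_i-v_i\le X,\qquad p_j-p^0_j=a_{ij}-v_i-p^0_j\le\pi^0_i-v_i\le X.\tag{5}$$

The same argument applies to the reverse part, with the intermediate state in which $p_j$ has just been lowered to $\beta_j$. Let superscript 0 denote the start of that part. Just before $j$ wins $i$, we have

$$p^0_j-\beta_j\le X,\qquad\pi_i-\pi^0_i=a_{ij}-\beta_j-\pi^0_i\le p^0_j-\beta_j\le X.\tag{6}$$

(a) In the forward part, all targets belong to the set of assigned objects, which is fixed and has at most $m$ elements. By (5) and Proposition 2(a), each receives at most $2X/\epsilon+1$ bids. There are at most $m$ returns, because each erases a mark and none is created.

In the reverse part, Proposition 2(b) shows that two successive increments of the same profit add up to ε. If a person is won $b$ times, its first $b-1$ increments thus total at least $(b-2)\epsilon/2$, and (6) gives $b\le2X/\epsilon+2$. The number of iterations is therefore at most

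$$4mX/\epsilon+4m\le4m\Delta/\epsilon+16m^2.$$

(b) Each variable is monotone within each part. With minimal bids, (5) shows that a profit falls by at most $X$ and a price rises by at most $X+\epsilon/2$. By (6), a price falls by at most $X$ and a profit rises by at most $X+\epsilon$.

(c) Within each part, the changes of a variable other than its last change total at most $X$, by (5) and (6). Each has size at least $\epsilon/2$.

Finally, $\Delta$ is at most the gap at the start of the sequence, by Proposition 1. So (a) bounds the length of every prefix of a quiet sequence. **Q.E.D.**

### 3.3. The algorithm with immediate returns

**Forward/reverse auction with immediate returns:**

*Step 1* **(arbitrary choice):** If no node is active, stop. Otherwise select any active person or object, and perform its iteration.

*Step 2* **(returns):** While the last iteration was a forward iteration that displaced a person who can return, perform the return of that person. Then go to step 1.

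The choice in step 1 may depend on the entire history, and it need not be fair. Each return erases a mark, so the total number of returns is at most the number of reverse iterations. The following is our main result.

**PROPOSITION 6.** *For a feasible problem, start from any admissible state with gap $G$ and $\nu$ active nodes. For all choices of bidders, ties, and values $u$, the algorithm with immediate returns terminates after at most*

$$\frac{4mG}{\epsilon}+21\nu m^2\tag{7}$$

*iterations, including returns. The final assignment is feasible and satisfies ε-CS with the profits of Proposition 1.*

*Proof.* Divide the run into *stages* by cutting it after each productive iteration. The number of active nodes falls from one stage to the next, so there are at most $\nu$ stages.

A stage begins with a possibly empty quiet sequence, which is finite by Proposition 5. The next iteration is either a productive reverse iteration, which ends the stage, or a contact. In the second case let $k_0,i_0,\dots,k_r$ be the trail of the target. Some person is unassigned, so $r\le m-1$. By Proposition 3(c) and step 2, the next $r$ iterations are the returns of $i_0,\dots,i_{r-1}$. The iteration with target $k_r$ is productive and ends the stage.

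Thus each stage consists of a quiet sequence and at most $m$ further iterations. Only the first of these can change a price or a profit, and it increases $D$ by at most ε. In particular, the algorithm terminates.

Let $\Delta_t$ be the reduction of $D$ in the quiet sequence of stage $t$. Since the final dual cost is at least $a^*$,

$$\sum_t\Delta_t\le G+\nu\epsilon.\tag{8}$$

By Proposition 5(a), the number of iterations is at most

$$4m(G/\epsilon+\nu)+\nu(16m^2+m),$$

which is at most (7). Proposition 1 gives the last assertion. **Q.E.D.**

### 3.4. ε-scaling

Suppose that the benefits are integers with $|a_{ij}|\le C$, where $C\ge1$. Let $\epsilon_0$ be the least power of 2 that is at least $(m+1)C$. We run one phase for each $\epsilon=\epsilon_0,\epsilon_0/2,\dots,1$, using the rounded benefits

$$b^\epsilon_{ij}=\epsilon\lfloor(m+1)a_{ij}/\epsilon\rfloor.$$

Each phase starts with the empty assignment and no marks. The first phase starts with $p_j=0$ and $\pi_i=\epsilon_0$. Each later phase keeps the final prices of its predecessor and adds the new ε to each final profit. Every forward bid uses $u=v_i$ or, if $w_i$ is finite, $u=w_i$.

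**PROPOSITION 7.** *For a feasible problem with integer benefits, and for every order of bidding within the phases, the scaled algorithm with immediate returns finds an optimal assignment. Each of its $O(\log(2mC))$ phases has at most $54m^3$ iterations. Apart from the cost of making the arbitrary choices, it can be implemented with $O(m^2E\log(2mC))$ arithmetic operations.*

*Proof.* In the first phase all benefits lie in $[-\epsilon,\epsilon]$. The initial state is therefore admissible, with $G\le2m\epsilon$ and $\nu=m$.

For a later phase, note that $b^\epsilon_{ij}-b^{2\epsilon}_{ij}\in\{0,\epsilon\}$, so the initial state is again admissible. Let $S$ be the final assignment of the preceding phase. By Proposition 1, the new dual cost is at most

$$b^{2\epsilon}(S)+2m\epsilon+m\epsilon\le b^\epsilon(S)+3m\epsilon.$$

Hence $G\le3m\epsilon$. Only the objects of $S$ can have positive prices, so $\nu\le2m$. The bound (7) is then at most $12m^2+42m^3\le54m^3$.

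The last phase uses the benefits $(m+1)a_{ij}$ and ends within $m$ of their optimal value. All assignment values are multiples of $m+1$, so the result is optimal.

For the operation count, observe that prices and profits remain multiples of $\epsilon/2$ during a phase. By Proposition 5(c) and (8), each of them changes $O(G/\epsilon+\nu m)=O(m^2)$ times in the phase. At every node, keep a doubly linked list of its arcs of zero slack. Whenever the price or profit of a node changes, scan its arcs and update the lists at both ends. This costs $O(m^2E)$ per phase.

A bidder can read its decision from its list in constant time, unless the list is empty, or the bidder is a person with exactly one listed arc who uses $u=w_i$. In both exceptions the bidder's own price or profit changes, and the scan is charged to that change. The remaining work is $O(m^3)$ per phase, which is $O(m^2E)$ because $E\ge m$. **Q.E.D.**

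### 3.5. An alternative algorithm with delayed returns

We now delete step 2. Any active node may perform the next iteration, and a person who can return may be kept waiting indefinitely. The difficulty is that reverse bids can extend a trail as fast as returns consume it. We show that a long pursuit of this kind must go around a cycle of arcs with small slack.

The *imbalance* of a simple cycle of the bipartite graph is the absolute value of the alternating sum of its benefits. Let $\sigma$ be the least imbalance, with $\sigma=\infty$ if there is no cycle. The benefits are *nondegenerate* if $\sigma>0$.

**PROPOSITION 8.** *Suppose that the problem is feasible, the benefits are nondegenerate, all forward bids are minimal, and*

$$\epsilon\le\frac{\sigma}{20\,m^2\,4^m}.\tag{9}$$

*Then, from any admissible state, every sequence of forward and reverse iterations is finite. When no node is active, the assignment is feasible and satisfies ε-CS with the profits of Proposition 1.*

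*Proof.* Suppose that a run is infinite. From some point on it has no productive iteration, and by Proposition 5 it has infinitely many contacts. Let $K=4^m$. Divide this part of the run into *windows*, each consisting of $K$ contacts and the quiet sequences that precede them.

We first claim that, for every window, there is a cycle each of whose arcs has slack at most ε at some moment of the window.

Call an unassigned person a *pursuer* if it can return to a linked object. A quiet iteration leaves every pursuer a pursuer, with the same mark. Indeed, a move by the pursuer would be a contact, and a reverse bid that wins it would be productive. Its marked object is not the target of a quiet forward iteration, so the price of that object does not rise. That object also stays linked, by Proposition 3(a) and (b).

We track a set of pursuers, which is empty at the start of the window. Each tracked pursuer $h$ has a positive integer *score* and a walk in the graph ending with $h,\mu(h)$. We maintain three properties:

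- The walk never traverses an arc and then immediately traverses it back.
- It has at least as many visits to persons as the score.
- Each of its arcs has had slack at most ε at some moment of the window.

Consider a contact with target $l$. It is unproductive, so $l$ has a holder $i$, who becomes a pursuer by Proposition 3(c). Say that the contact *hits* a tracked pursuer $h$ if $l$ lies on the trail of $\mu(h)$ just before the contact. A tracked pursuer that is not hit is not the person who moves, and it remains a pursuer by Proposition 3(b). We stop tracking all pursuers that are hit, and start tracking $i$.

If no one is hit, give $i$ the score 1 and the walk $l,i,\mu(i)$. Otherwise, let $h$ be a hit pursuer of largest score $q$. Give $i$ the score $q+1$ and the walk of $h$, extended along the trail of $\mu(h)$ through $l,i,\mu(i)$. The extension does not reverse the last arc of the old walk, because its first person was assigned just before the contact and $h$ was not. All arcs of a trail have slack at most ε. The three properties are thus preserved.

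List the scores in nonincreasing order, padded with zeros to length $m$. Each contact increases this list lexicographically. There are only $\binom{2m}{m}<K$ such lists with all entries at most $m$, so some score exceeds $m$ during the window. The corresponding walk visits a person twice. Since it has no immediate reversals, it contains a simple cycle. This proves the claim. If the graph has no cycle, we already have a contradiction.

Next let the window reduce $D$ by $\Delta$, and let $V$ be the largest total variation of a price or profit in the window. By Proposition 5(b), a quiet sequence that reduces $D$ by $\Delta'$ contributes at most $2\Delta'+(6m+1)\epsilon$ to the variation of any variable.

A contact that is a minimal bid lowers one profit by some $d\ge0$, raises one price by $\epsilon/2$, and reduces $D$ by $\Delta'=d-\epsilon/2$. It therefore contributes at most $2\Delta'+3\epsilon/2$. The same bound holds for a return, which has $\Delta'=0$. Summing over the window gives

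$$V\le2\Delta+9Km\epsilon.$$

At the start of the window, every arc of the cycle in the claim has slack in $[0,\epsilon+2V]$. Prices and profits cancel in an alternating sum of slacks around a cycle, and the cycle has at most $2m$ arcs. Hence

$$\sigma\le m(\epsilon+2V)\le4m\Delta+19Km^2\epsilon.$$

By (9), $\Delta\ge Km\epsilon/4\ge\epsilon$. So every window reduces $D$ by at least ε, which contradicts $D\ge a^*$. The last assertion follows from Proposition 1. **Q.E.D.**

The standard perturbation by powers of 2 removes the nondegeneracy assumption. Given $\eta>0$, let $\kappa=\eta/4$, number the arcs $e=1,\dots,E$, and put

$$\tilde a_e=\kappa\left(\lfloor a_e/\kappa\rfloor+2^{-e}\right),\qquad\epsilon=\frac{\kappa\,2^{-E}}{20\,m^2\,4^m}.\tag{10}$$

**PROPOSITION 9.** *For any feasible problem with real benefits and any $\eta>0$, apply the iterations to the data (10), with minimal forward bids, from any state that is admissible for these data. Every order of the iterations terminates with a feasible assignment that satisfies η-CS for the original benefits, with the final prices and the profits $a_{ij}-p_j$, $(i,j)\in S$. The assignment is optimal if the original benefits are integer and $\eta<1/m$.*

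*Proof.* Let $e$ be the largest arc number on a cycle. The alternating sum of $\tilde a/\kappa$ around the cycle is an odd multiple of $2^{-e}$. So the perturbed benefits have $\sigma\ge\kappa2^{-E}$, and Proposition 8 applies.

At termination, for $(i,j)\in S$ and $k\in A(i)$, we have $\tilde a_{ij}-p_j\ge\tilde a_{ik}-p_k-\epsilon$. Since $|\tilde a_e-a_e|\le\kappa$ and $\epsilon+2\kappa\le\eta$, it follows that $a_{ij}-p_j\ge a_{ik}-p_k-\eta$. This is (1a) with η in place of ε. Condition (1b) holds by definition, and (1c) holds because unassigned objects have price zero. **Q.E.D.**

The parameter in (10) is exponentially small, and we do not know whether a polynomial bound can be achieved when returns may be delayed arbitrarily.

## 4. Worst-case results

The proof of Proposition 6 makes no assumption about the marks at the start of a stage. It therefore also covers the variant that erases all marks after each productive iteration. For this variant the cubic order cannot be improved, even under the switching rule of [5].

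**PROPOSITION 10.** *For every $m=4L+1$ with $L\ge1$, there are a feasible problem and an admissible state, with $G\le m\epsilon$ and $\nu\le m$, from which the variant can perform at least $(m-1)^3/32$ iterations. The run uses minimal forward bids and suitably broken ties, makes no returns, and switches sides only after productive iterations.*

*Proof.* Let $\epsilon=2$, $N=2L+1$, and $c=L+2$. Take a path $j_1,i_1,j_2,i_2,\dots,j_N,i_N$ of objects $j_k$ and persons $i_k$. For $t=1,\dots,L$, add persons $f_t,h_t$, objects $g_t,o_t$, and arcs

$$(f_t,j_1),\quad(f_t,g_t),\quad(i_N,o_t),\quad(h_t,o_t).$$

All these benefits are zero. To make $n>m$, attach one more object to $h_1$, with price 0 and benefit $-c-2$. It is never used.

Write $H_i=-\pi_i$ and $d_k=p_{j_{k+1}}-p_{j_k}$. Initially $S$ consists of the pairs $(i_k,j_k)$, and

$$p_{j_1}=c,\qquad d_k=-1\ \ (k\le L),\qquad d_k=1\ \ (L<k\le2L),$$

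$$H_{i_k}=p_{j_k}-1,\qquad H_{f_t}=p_{g_t}=c,\qquad H_{h_t}=p_{o_t}=c+1.$$

This state is admissible, with $G=N$ and $\nu=4L$. We describe $L$ rounds, each of which restores the initial state of the path.

Round $t$ begins with a bid by $f_t$ for $j_1$. A vacancy then moves along the path. The unassigned person $i_k$, $k<N$, takes a cheaper one of $j_k$ and $j_{k+1}$, and raises its price by 1. The arrival of the vacancy at $i_k$ lowers $d_k$ by 1 if it comes from the left, and raises $d_k$ by 1 if it comes from the right.

If $d_k=\pm1$ before the arrival, the vacancy can therefore pass through $i_k$, which restores $d_k$. It can also turn back, changing the sign of $d_k$, if it came from the left and $d_k$ was 1, or from the right and $d_k$ was $-1$.

Let the vacancy turn successively at

$$i_{L+1},\ i_1,\ i_{L+2},\ i_2,\ \dots,\ i_{2L},\ i_L,\ i_N,$$

and then travel left until $f_t$ is displaced. The turn at $i_N$ is legal, since $j_N$ and all the objects $o_s$ then have price $c+1$. Finally $f_t$ takes $g_t$, and $H_{f_t}$ is still $c$.

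These moves comprise at least $L^2$ bids. The pairs $(i_k,j_k)$ are assigned again, each with slack 1. Every $d_k$ has changed sign, and $p_{j_1}=p_{j_N}=c+2$.

Next $o_t$ wins $i_N$, which is tied with $h_t$. Each reverse iteration on the path selects a neighbor of largest $H$ and lowers that value by 1, leaving the new assigned arc with slack 1. Read from right to left, the profits on the path have the differences that the prices had initially. Hence the mirror image of the preceding route is legal. The turn at $j_1$ is allowed because $i_1$ and all the persons $f_s$ then have $H=c$.

This route takes at least $L^2$ iterations and restores the initial prices and profits on the path, whose prices stay at least $c-L>0$ throughout. Finally $o_t$ is displaced and wins $h_t$ at price $c+1$, and the marks are erased. The $L$ rounds contain at least $2L^3=(m-1)^3/32$ iterations. **Q.E.D.**
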